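# The Price of Causality in Supervised Universal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies supervised online learning under log-loss when the features are i.i.d. with a known law and the source of the labels reads all the features in advance. We ask how much the learner loses by not seeing the future features as well. For regret against the best hypothesis in hindsight, we show that the loss is at most a factor of order $\sqrt{\log n/\log\log n}$ for every memoryless hypothesis class, and that this order is attained. For the misspecified regret of Vituri and Feder, we identify the term missing from their noncausal lower bound as a reverse directed information. We show that the regret can exceed their bound by a factor of order $\log^* n$.

## I. Introduction

Universal prediction measures a learner by its excess log-loss over a hypothesis class. Without features, the minimax regret for individual sequences is the logarithm of the Shtarkov sum [2], and the misspecified setting [1], [3] restricts the source to a given family. Sequential operation costs nothing in either case, because every joint distribution factors into conditionals.

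With features this is no longer true, since a conditional law $Q(y^n|x^n)$ may use $x_{t+1}$ to predict $y_t$. Vituri and Feder characterize the supervised misspecified regret for causal sources [1, Theorem 4]. For noncausal sources they give a lower bound [1, Theorem 5], which is the regret of a learner who sees all the features in advance. They note that a causal learner may do worse.

This raises a question: *how much worse can it do when the features are i.i.d. and their law is known?* Such a learner can simulate the future, so one might expect at most a constant factor. However, a noncausal source can encode the actual future features in its early labels.

The closest earlier work is that of Wu, Heidari, Grama and Szpankowski [4], who introduced the expected worst-case regret used below. They bound it by stochastic sequential covers, obtaining for example $O(d\log^2 n)$ for VC dimension $d$. Such covers are studied further in [5]. These results allow an unknown feature law, but they are expressed through covering numbers and combinatorial dimensions. Noncausal learners supply lower bounds in [4] and [6], and adversaries who cannot see the future are treated in [7]. We know of no earlier sharp comparison with the noncausal regret of the same class under the same feature law.

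Our main contribution is such a comparison. Against the best hypothesis in hindsight, the worst-case price of causality is a factor of exact order
$$\lambda_n=\sqrt{\frac{\log n}{\log\log n}}.$$
The upper bound needs no smoothness, no dimension bound and no lower bound on the probabilities. A second contribution concerns the comparator of [1], which is fixed before the features are drawn. There we give an exact formula for the regret and show that the price is again unbounded.

Section II defines the problem. Sections III and IV treat the misspecified and individual settings, and Section V summarizes. The proofs are in the Appendix.

## II. Formal Problem Definition

The alphabets $\mathcal X,\mathcal Y$ and the class $\Theta$ are finite. No constant depends on $|\mathcal X|$ or $|\Theta|$. The features are i.i.d. with a known law $\mu$ of full support, and hypotheses are memoryless: $P_\theta(y^n|x^n)=\prod_tP_\theta(y_t|x_t)$. A causal predictor has the form $Q(y^n\|x^n)=\prod_tQ(y_t|x^t,y^{t-1})$. Logarithms are natural, $\log^*$ is the iterated logarithm, and $n\ge3$.

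### A. Misspecified Setting Definition

Let $\Phi$ be a finite family of sources $P_\phi(y^n|x^n)$, not necessarily causal. Write $D(P_\phi\|\Theta)$ for the smallest conditional divergence from $P_\phi$ to a hypothesis, and discard sources for which it is infinite. The minimax regret of [1] is
$$R_n(\Theta,\Phi)=\inf_Q\max_{\phi,\theta}\ \mathbb E_\phi\log\frac{P_\theta(Y^n|X^n)}{Q(Y^n\|X^n)}.$$
The lower bound of [1, Theorem 5] is
$$\underline R_n(\Theta,\Phi)=\max_{\pi(\phi)}\big(I(Y^n;\Phi|X^n)-\mathbb E_\pi D(P_\phi\|\Theta)\big).$$
For the family $\mathcal P$ of all deterministic maps $x^n\mapsto y^n$,
$$R_n(\Theta,\mathcal P)=\inf_Q\max_\theta\ \mathbb E\max_{y^n}\log\frac{P_\theta(y^n|X^n)}{Q(y^n\|X^n)}.\tag{1}$$

### B. Individual Setting Definition

In the individual setting the comparator is chosen after the data. Moving the maximum over $\theta$ inside the expectation in (1) gives the expected worst-case regret of [4]:
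$$\Gamma_n^{\to}(\Theta)=\inf_Q\ \mathbb E\max_{y^n,\theta}\log\frac{P_\theta(y^n|X^n)}{Q(y^n\|X^n)}.$$
For a learner who sees $X^n$ in advance, normalized maximum likelihood is optimal, with regret
$$\Gamma_n(\Theta)=\mathbb E\log S(X^n),\qquad S(x^n)=\sum_{y^n}\max_\theta P_\theta(y^n|x^n).$$
We have $\underline R_n\le R_n\le\Gamma_n^\to$ and $\underline R_n\le\Gamma_n\le\Gamma_n^\to$.

## III. Causality in the Misspecified Setting

We begin with the exact regret. It involves the reverse directed information
$$I(Y^{n-1}\to X^n)=\sum_tI(X_t;Y^{t-1}|X^{t-1}).$$

**Theorem 1.** *The misspecified minimax regret is*
$$R_n(\Theta,\Phi)=\max_{\pi(\phi)}\Big(I(Y^n;\Phi|X^n)+I(Y^{n-1}\to X^n)-\mathbb E_\pi D(P_\phi\|\Theta)\Big).$$

*Proof:* See Appendix A.

Theorem 1 is a direct consequence of minimax duality and the conservation law for directed information [8]. The new term measures what past labels reveal about future features, and it vanishes for causal sources. The next result shows that no constant factor can absorb it.

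**Theorem 2.** *There is $c>0$ such that, for every large $n$, some feature law and some class with binary labels satisfy*
$$R_n(\Theta,\mathcal P)\ge c\,(\log^*n)\,(1+\Gamma_n(\Theta))\ge c\,(\log^*n)\,(1+\underline R_n(\Theta,\mathcal P)).$$

*Proof:* See Appendix A.

## IV. Causality in the Individual Setting

### A. The Exact Order

Our main result bounds the causal regret of every class by its noncausal regret.

**Theorem 3.** *There is a constant $C$, depending only on $|\mathcal Y|$, such that for every $\mu$, $\Theta$ and $n$,*
$$\Gamma_n^\to(\Theta)\le C\lambda_n\,(1+\Gamma_n(\Theta)).$$

*Proof:* See Appendix C.

**Theorem 4.** *There is $c>0$ such that, for every large $n$ and every integer $1\le k\le\sqrt n$, some feature law and some class with binary labels satisfy*
$$\Gamma_n(\Theta)\le3k,\qquad \Gamma_n^\to(\Theta)\ge ck\lambda_n.$$

*Proof:* See Appendix B.

Together, these theorems show that for each fixed label alphabet with at least two letters,
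$$\sup_{\mathcal X,\mu,\Theta}\ \frac{\Gamma_n^\to(\Theta)}{1+\Gamma_n(\Theta)}\asymp\sqrt{\frac{\log n}{\log\log n}}.$$
The range of $k$ shows that the loss is multiplicative, even for classes with polynomial regret.

### B. The Role of Rare Labels

The order $\lambda_n$ comes from two bounds for labels of probability about $e^{-L}$. Rare labels can carry information about only a small fraction of the future features, and iterating this fact bounds the loss by a factor $\log n/L$. For more frequent labels, a counting argument bounds it by $L/\log L$. The two bounds meet at $L\asymp\sqrt{\log n\log\log n}$.

Without rare labels the price is constant.

**Corollary 1.** *If $P_\theta(y|x)\ge\delta>0$ for all $\theta,x,y$, then $\Gamma_n^\to(\Theta)\le C_\delta(1+\Gamma_n(\Theta))$.*

*Proof:* See Appendix C.

## V. Summary

Seeing i.i.d. features in advance can reduce the individual-sequence regret by a factor of order $\sqrt{\log n/\log\log n}$, and by no more, once an additive constant is allowed. For the fixed comparator of [1], we found the exact regret and showed that the noncausal lower bound is not tight up to any constant. We have not determined the worst-case order of $R_n/(1+\underline R_n)$. Theorem 2 shows only that it is at least $\log^*n$.

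## Appendix

### A. Misspecified Setting Proofs

**Proof of Theorem 1.** Strictly positive causal predictors form a convex set. The average regret is convex in $Q$ and linear in $\pi$, so Sion's theorem [19] exchanges the two optimizations. For fixed $\pi$,
$$\inf_Q\mathbb E\log\frac1{Q(Y^n\|X^n)}=H(Y^n\|X^n):=\sum_tH(Y_t|X^t,Y^{t-1}).$$
Expanding $H(X^n,Y^n)$ in time order gives $H(Y^n\|X^n)=H(Y^n|X^n)+I(Y^{n-1}\to X^n)$. Finally,
$$\max_\theta\mathbb E_\phi\log P_\theta(Y^n|X^n)=-H(Y^n|X^n,\Phi=\phi)-D(P_\phi\|\Theta).\qquad∎$$

**Proof of Theorem 2.** Put $\epsilon=m^{-3}$, $N_{m+1}=m$, $N_i=2^{N_{i+1}^2}$ and $V_i=4N_i/\epsilon$. Choose $m$ maximal with $m^2N_1\le n$, so that $m\asymp\log^*n$.

A feature has level $i\in[m]$ with probability $mN_i/n$ and is otherwise a dummy symbol. A level-$i$ feature has the following independent uniform components:

- a color in $[m^3]$;
- an address $a_{li}\in[V_i]$ for each $l<i$;
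- a set $K_{ij}\subset[V_j]$ of size $4N_j$ for each $j>i$.

A hypothesis consists of colors $c_i$ and sets $A_{ij}\subset[V_j]$ of size $2N_j$. It *accepts* a level-$i$ feature if the color is $c_i$, every $a_{li}\in A_{li}$, and every $K_{ij}\supset A_{ij}$. It gives label 1 probability $m/N_i$ at accepted features and probability 0 elsewhere.

*Noncausal regret.* Fix the levels of $j$ features and the value of one of lowest level. Each of the others passes the color or address test imposed by this one with probability $\epsilon$, independently. Hence
$$\mathbb ES(X^n)\le1+\sum_{j\ge1}\frac{m^{3j}\epsilon^{j-1}}{j!}\le2m^3.$$

*Causal regret.* Divide time into $m$ blocks of length $\lfloor n/m\rfloor$. Call the level-$i$ times in block $i$ its *candidates*, and let $n_i$ be their number. With probability $1-o(1)$, every $n_i$ lies in $[N_i/2,2N_i]$ and level $i$ occurs at most $2mN_i$ times overall. Condition on such a sequence of levels.

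Draw $\theta$ uniformly and independently of the features. A candidate in block $i$ is *eligible* if $\theta$ accepts it and each of its sets $K_{ij}$ contains the addresses $a_{ij}$ of all candidates in block $j$. Put label 1 at one uniformly chosen eligible time $t_i$ in each block that has one, and label 0 elsewhere. Call this law $P$.

Define a second law $\tilde P$ as follows. Draw $\theta$, choose each $t_i$ uniformly among the candidates, and generate the blocks backwards, conditioning the feature at $t_i$ to be eligible. Given $\theta$ and the later blocks, eligibility has probability
$$\eta_i\ge(\epsilon/2)^m2^{-\sum_{j>i}V_j}.$$
The likelihood ratio at stage $i$ is the number of eligible candidates divided by $n_i\eta_i$. So the total variation between $P$ and $\tilde P$ is at most $\sum_i(n_i\eta_i)^{-1/2}=o(1)$.

Under $\tilde P$, average over $\theta$ with the $t_i$ fixed. The colors are i.i.d. uniform, and the components belonging to different pairs $(i,j)$ are independent. The addresses $a_{ij}$ are i.i.d. uniform. By permutation symmetry of $[V_j]$, the set $K_{ij}$ at time $t_i$ is a uniform superset of the addresses of the candidates in block $j$. This law does not involve $t_j$, and the set is marginally uniform.

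Thus $t_i$ is uniform given the earlier blocks' labels and all features up to the end of block $i$. Every causal $Q$ therefore satisfies $\tilde{\mathbb E}[Q(Y^n\|X^n)\prod_in_i]\le1$. So $Q\le m/\prod_in_i$ with probability $1-o(1)$ under both laws.

Under $P$ we have $\mathbb E\sum_tP_\theta(1|X_t)\le2$. Hence $P_\theta(Y^n|X^n)\ge e^{-2m}\prod_i(m/N_i)$ with probability $1-o(1)$. The inner maximum in (1) is always nonnegative, so $R_n(\Theta,\mathcal P)\ge\frac12m\log m$ for large $m$. Since $\Gamma_n\le\log(2m^3)$, the theorem follows. ∎

### B. Individual Setting Lower Bound Proof

**Proof of Theorem 4.** Put
$$m=\lfloor c_0\lambda_n\rfloor,\quad r=\lceil\log n\rceil^2,\quad\epsilon=\frac1{40mr},\quad p=\epsilon^m,\quad b=\frac{2r}p.$$
Take $k$ complete $b$-ary trees of depth $m$. Since $\log b^m=O(m^2\log\log n)$, a small $c_0$ makes the total number of nodes at most $n/r$.

A feature lies at each non-root node with probability $r/n$ and is otherwise a dummy symbol. A feature at $v$ also carries a *key* and a *tag*. The key $\kappa$ gives each strict descendant of $v$ an independent $\mathrm{Ber}(\epsilon)$ bit. The tag is uniform on a set that we take arbitrarily large.

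A hypothesis selects a complete $r$-ary rooted subtree of depth $m$ in each tree, and one feature at each selected non-root node. The selected keys must satisfy $\kappa_u(v)=1$ whenever $v$ is a selected strict descendant of $u$. A selected feature at depth $d$ has weight $w=r^{-d}$, and every other feature has weight 0. The hypothesis gives label 1 probability $pe^w$. We also include the constant hypothesis $g(1|x)=p$.

*Noncausal regret.* Call a sample point with label 1 a *one*. Let $G$ be the largest total weight that a hypothesis gives to the ones. With labels drawn from $g$, we have $\mathbb ES\le\mathbb Ee^G$. As $G$ is monotone, using a Poisson$(2n)$ sample size loses at most a factor 2, and it makes the trees independent.

Consider one tree. Fix a one at $u$ with key $\kappa$, and a node $u'$ equal to or below $u$. The number of children $v$ of $u'$ that carry a one and have $\kappa(v)=1$ is binomial, with mean at most $2b\epsilon rp=r/(10m)$. It reaches $r/m$ with probability at most $e^{-r/m}\le n^{-3}$. So with probability at least $1-2/n$ this happens for no such pair.

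Suppose that no feature is repeated. Then $G\le m$ always. On the event just described we have $G\le2$, for the following reason. The topmost ones at selected features form an antichain, so their total weight is at most 1. Each level below a topmost one contributes at most $1/m$ of that one's weight.

The contribution of repeated features to $\mathbb Ee^G$ tends to zero as the tag set grows. Thus $\mathbb Ee^G\le8$ for each tree, and $\Gamma_n\le\log(2\cdot8^k)\le3k$.

*Causal regret.* Divide time into $m$ blocks of length $\lfloor n/m\rfloor$, and assign depth $d$ to block $m+1-d$. First draw the node sequence and the tags. The *principal time* of a node is its first occurrence in its block. Draw an independent key $\kappa_v$ for each non-root node, and use it at the principal time. Use fresh keys at other times. The features are then i.i.d. with the required law.

For a node $v$ at depth $d$, put
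$$B_v=\zeta_v\prod_u\kappa_u(v),\qquad\zeta_v\sim\mathrm{Ber}(\epsilon^{m-d+1}),$$
where $u$ runs over its non-root strict ancestors and the $\zeta_v$ are independent. The label at the principal time of $v$ is $B_v$. All other labels are fresh $\mathrm{Ber}(p)$ variables.

Ancestors have later principal times, so the bits defining $B_v$ have not been used before. Hence $Y_t$ is exactly $\mathrm{Ber}(p)$ given $(X^t,Y^{t-1})$, and $g$ is the best causal predictor for this source.

With probability $1-o(1)$, every non-root node has a principal time, no non-dummy feature is repeated, and every internal node has at least $r$ children with $B_v=1$. These children define a hypothesis whose log-likelihood ratio to $g$ is $km$. Otherwise the best log-ratio is at least 0. Therefore $\Gamma_n^\to\ge km/2$. ∎

### C. Individual Setting Upper Bound Proofs

Constants $C$ depend only on $|\mathcal Y|$, and $\lambda=\lambda_n$. Since $\Gamma_n^\to\le n\log|\mathcal Y|$, we may take $n$ large. We use three published results.

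**(F1) The Bernoulli and majorizing measure theorems** [9, Theorem 1.1], [10]. Let $T\subset\mathbb R^N$ be finite and $b=\mathbb E\max_{t\in T}\sum_i\varepsilon_it_i$, with independent fair signs. Then each $t\in T$ can be written $t'+t''$ with $\|t'\|_1\le Cb$. Moreover, the set of all $t''$ has partitions into at most $2^{2^k}$ cells, $k\ge0$, with $\sum_k2^{k/2}\operatorname{diam}_2A_k(t'')\le Cb$ for every $t$. Here $A_k(t'')$ is the cell containing $t''$.

**(F2) Self-bounding functions** [17, Theorem 6.12]. Let $U\ge0$ be a function of independent variables, and let $U_t$ not depend on the $t$-th one. If $0\le U-U_t\le1$ and $\sum_t(U-U_t)\le U$, then $\log\mathbb Ee^{aU}\le(e^a-1)\mathbb EU$.

**(F3) Disjoint occurrence** [18]. On a finite product probability space, the probability that several events are certified by pairwise disjoint sets of coordinates is at most the product of their probabilities.

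Write a hypothesis as a function $f(z)=P_\theta(y|x)$ of $z=(x,y)$, and put $Z_t=(X_t,Y_t)$ and $\bar S_n=\mathbb E_{\mu^n}S(X^n)$. For a measure or multiset $\sigma$, write $\sigma(h)=\sum_z\sigma(z)h(z)$. Theorem 3 follows from a local statement.

**Proposition 1.** *Let $g\ge1/(n|\mathcal Y|)$ be a conditional distribution, put $\nu(z)=n\mu(x)g(z)$, and let $\tau\ge\max(1,\log\bar S_n)$. Let $\mathcal F\subset\Theta$ satisfy $\nu((\sqrt{f/g}-1)^2)\le\tau$ for all $f\in\mathcal F$. Consider any joint law of $Z^n$ and $f\in\mathcal F$ with*
$$P_{X^n}\le e^\tau\mu^n,\tag{2}$$
*and put $q_t(y)=P(Y_t=y|X^t,Y^{t-1})$. Then*
$$\mathbb E\sum_t\log\frac{f(Z_t)}{q_t(Y_t)}\le C\lambda\tau.$$

**Proof of Theorem 3.** We have $\log S(x^n)=\max\{H(Y^n)+\mathbb E\sum_t\log f(x_t,Y_t)\}$, where the maximum is over joint laws of $(Y^n,f)$. Let $S_t$ be the Shtarkov sum with $x_t$ deleted. Then $S_t\le S\le|\mathcal Y|S_t$, and Han's inequality gives $\sum_t\log S_t\ge(n-1)\log S$. As for VC entropy in [17], (F2) yields $\log\bar S_n\le C\Gamma_n$.

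Let $\mathsf h^2(f,g)=\sum_z\mu(x)(\sqrt f-\sqrt g)^2$. Suppose $M$ hypotheses satisfy $n\mathsf h^2\ge2\log(3\bar S_n)$ pairwise. Bounding pairwise overlaps by Hellinger affinities gives $\bar S_n\ge M-M^2/(6\bar S_n)$. This is false for $M=\lfloor2\bar S_n\rfloor+1$.

Take a maximal such packing and mix each member with the uniform label distribution, with weight $1/n$. We obtain at most $2\bar S_n$ centers, and each $f$ has a center $g_f$ with $n\mathsf h^2(f,g_f)\le C(1+\Gamma_n)$.

By the minimax argument of Theorem 1,
$$\Gamma_n^\to=\max\Big\{\mathbb E\sum_t\log f(Z_t)+H(Y^n\|X^n)\Big\},$$
where the maximum is over laws of $(Z^n,f)$ with $X^n\sim\mu^n$. Conditioning on $g_f$ lowers the causal entropy by at most $H(g_f)\le\log(2\bar S_n)$. Given $g_f=g$, apply Proposition 1 with $\tau=C(1+\Gamma_n)-\log P(g_f=g)$. Averaging over $g$ proves the theorem. ∎

We now prove Proposition 1. Its left side is at most $n\log|\mathcal Y|$, so assume $\tau\le n$. Let $\omega_a$ denote a Poisson process of intensity $a\nu$, independent of the data. For $B\subset[n]$, let $Z_B$ be the multiset $\{Z_t:t\in B\}$.

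Put $K=100$. Call $t$ *ordinary* if $q_t(Y_t)\le Kg(Z_t)$, and *exceptional* otherwise. Let $O$ be the set of ordinary times and $N$ the number of exceptional times. Then
$$P(t\in O,\,Y_t=y\,|\,X^t,Y^{t-1})\le Kg(X_t,y).\tag{3}$$
With $u_f=f/g$, define
$$h_f=\log\frac{1+\min(u_f,2)}2,\qquad\psi_f=\Big(\log\frac{u_f}2\Big)_+.$$
Elementary inequalities give
$$\log u_f\le2h_f+\psi_f,\qquad|h_f|\le1,\qquad\nu(h_f)\le0,\qquad\nu(h_f^2)\le C\tau.\tag{4}$$

Lemmas 1 and 2 describe these functions under independent sampling. Lemma 3 treats the ordinary times, and Lemma 4 the exceptional times.

**Lemma 1.** *(a) For any finite class of functions $h$, the quantity $\mathbb E\max_h(\omega_a-a\nu)(h)$ does not increase when every $h$ is composed with a fixed nondecreasing 1-Lipschitz function $\varphi$.*

*(b) We have $\mathbb E\max_f(\omega_1-\nu)(h_f)\le C\tau$ and $\mathbb E\exp\max_f\omega_2(\psi_f)\le e^{C\tau}$.*

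*Proof.* For (a), approximate each Poisson count by a sum of Bernoulli variables and change one coordinate at a time, as in the usual contraction principle. Let this coordinate have mean $p$ and location $z$, and let the others contribute $c_h$. After the change, let $h_0,h_1$ be the maximizers for the two outcomes. The conditional expectation is
$$(1-p)c_{h_0}+pc_{h_1}+p(1-p)[\varphi(h_1(z))-\varphi(h_0(z))].$$
If the bracket is positive, it is at most $h_1(z)-h_0(z)$. Otherwise the expression is at most $\max_hc_h$. In both cases it is at most the value before the change.

For (b), note that $\bar S_j$ is nondecreasing and submultiplicative, so $\bar S_j\le e^{\tau(1+j/n)}$. Averaging over the Poisson sample size gives
$$\mathbb E\max_f\prod_{z\in\omega_1}u_f(z)\le e^{3\tau}.\tag{5}$$
Let $r_f=\log((1+u_f)/2)$. Thinning $\omega_2$ by one half shows that $\mathbb E\exp\max_f\omega_2(r_f)\le e^{3\tau}$. Also $\nu(r_f)=\nu(r_f-(u_f-1)/2)\ge-C\tau$. Jensen's inequality and (a) now give the first claim.

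The left side of (5) is the Shtarkov sum of the Poisson laws with intensities $u_f\nu$. We claim that it does not increase when $u_f$ is replaced by $\max(u_f,2)$. In the Bernoulli approximation, one coordinate contributes $\max_fc_f(1-p_f)+\max_fc_fp_f$ with $c_f\ge0$, and $p_f$ becomes $p_f'=\max(p_f,p_*)$. Let $f_0,f_1$ be the new maximizers. If $p'_{f_1}\le p'_{f_0}$, the new value is at most $\max_fc_f$. Otherwise $p'_{f_1}=p_{f_1}$ and $1-p'_{f_0}\le1-p_{f_0}$. This proves the claim.

The new sum equals $\mathbb E\max_f\exp\{\omega_2(\psi_f)-\nu((u_f-2)_+)\}$. Since $\nu((u_f-2)_+)\le C\tau$, the second claim follows. ∎

The next lemma adapts the decomposition method of Talagrand and of Bednorz and Martynek [10], [11] to the one-sided bound in Lemma 1.

**Lemma 2.** *There are functions $h_f'$ with $|h_f'|\le C$ and $\nu|h_f-h_f'|\le C\tau$, and random finite sets of functions $\mathcal V_k$, indexed by integers $k$ with $2^k\ge\tau$, with the following properties. Each $v\in\mathcal V_k$ has $|v|\le1$ and $\nu(v^2)\le C2^k$, and $\log|\mathcal V_k|\le C2^k$. For every signed measure $\xi$,*
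$$\max_f|\xi(h_f')|\le C\tau\|\xi\|,\qquad\|\xi\|:=\mathbb E_{\mathcal V}\max_k\max_{v\in\mathcal V_k}2^{-k}|\xi(v)|.$$

*Proof.* Let $\mathcal H=\{h_f\}$ and $d_\rho^\sigma(h,\tilde h)=\sigma(\min\{(h-\tilde h)^2/\rho^2,1\})$. Let $k_0\le k_1$ be the least integers with $2^{k_0}\ge\max(4,\tau)$ and $2^{k_1}\ge n$.

A *codebook* consists of sets $\mathcal C_k\subset\mathcal H$ with $|\mathcal C_k|\le4^{2^k}$, for $k_0<k\le k_1$. It *serves* $h$ if there are $h_k\in\mathcal C_k$ and $\rho_k\ge4^{-k}$ with
$$d^\nu_{\rho_k}(h,h_k)\le12\cdot2^k,\qquad\sum_k2^k\rho_k\le C\tau.\tag{6}$$

*Finding codebooks.* Attach fair signs to the points $z_i$ of $\omega_2$, and let $\omega_1$ consist of the positive ones. Then
$$\sum_i\varepsilon_ih(z_i)=2(\omega_1-\nu)(h)-(\omega_2-2\nu)(h).$$
Put $\mathcal H_\omega=\{h:(\omega_2-2\nu)(h)\ge-C\tau\}$. By Chebyshev's inequality, it contains any given $h$ with probability at least $0.9$. By Lemma 1 and (4), the positive part of $\max_h(\omega_1-\nu)(h)$ has mean at most $C\tau$. So, with probability at least $0.9$, the vectors $(h(z_i))_i$ for $h\in\mathcal H_\omega$ satisfy (F1) with $b\le C\tau$.

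On this event put
$$\rho_k(h)=2^{-k/2}\big(\operatorname{diam}_2A_k(t'')+\|t'_{(k)}\|_2\big)+4^{-k},$$
where $t'_{(k)}$ is $t'$ with its $2^k$ largest entries in absolute value removed. Grouping the sorted entries dyadically gives $\sum_k2^{k/2}\|t'_{(k)}\|_2\le C\|t'\|_1$. Hence $\sum_k2^k\rho_k(h)\le C\tau$. If $\tilde h$ lies in the cell of $h$ and $\rho_k(\tilde h)\le\rho_k(h)$, then $d^{\omega_2}_{\rho_k(h)}(h,\tilde h)\le6\cdot2^k$.

Now draw $h$ and all codewords independently from an arbitrary law on $\mathcal H$. In each cell at most one draw is a strict minimizer of $\rho_k$. By exchangeability, the probability that $h$ has a cell but no such $\tilde h\in\mathcal C_k$ is at most $2^{-2^k}$.

For a fixed pair, the probability that some $\rho$ has $d_\rho^\nu>12\cdot2^k$ and $d_\rho^{\omega_2}\le6\cdot2^k$ is at most $e^{-6\cdot2^k}$. To see this, use monotonicity in $\rho$, and apply $\mathbb Ee^{-d_\rho^{\omega_2}}\le e^{-d_\rho^\nu}$ where $d_\rho^\nu=12\cdot2^k$.

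A union bound shows that $h$ is served with probability at least $1/2$. By the finite minimax theorem, some random codebook serves *each* $h$ with probability at least $1/2$.

*Chaining.* Suppose the codebook serves $h$. Put $h_{k_0}=0$ and $\rho_{k_0}=1$. Replace $\rho_k$ by $\max_{j\ge k}\rho_j$, rounded up to a power of two. This preserves (6), and leaves at most $Ck$ possible values of $\rho_k$.

Let $v_k$ be $(h_k-h_{k-1})/(2\rho_{k-1})$ clipped to $[-1,1]$. Then $\nu(v_k^2)\le C2^k$. Let $\mathcal V_k$ consist of zero and all functions $v_k$ arising from this codebook. Set $\hat h=\sum_{k>k_0}2\rho_{k-1}v_k$, so that $|\hat h|\le C$.

At a point $z$, let $j$ be the first index with $|h-h_j|>\rho_j$. No clipping occurs before $j$, so $|h-\hat h|\le3\sum_{k\ge j}\rho_{k-1}$. These points have $\nu$-mass at most $12\cdot2^j$. If there is no such $j$, then $|h-\hat h|\le\rho_{k_1}$. Summing gives $\nu|h-\hat h|\le C\tau$.

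Finally, let $h'$ be the mean of $\hat h$ conditional on $h$ being served. ∎

We will use the following consequence of a union bound:
$$\mathbb Ee^{A_v}\le e^{C2^k}\ \text{ for all }k,\ v\in\mathcal V_k\quad\Longrightarrow\quad\mathbb E\max_{k,v}2^{-k}(A_v)_+\le C.\tag{7}$$

The next lemma is the main step. Its proof borrows the sorting of weights from work on selector processes [12], [13], the idea of containers defined by conditional probabilities from [14], and a second-moment computation from [15].

**Lemma 3.** *Let $G(\sigma)=\max_w\sigma(w)$ for a finite class of functions with $0\le w\le C+\log(1/g)$. If $\mathbb EG(\omega_1)\le C\tau$, then $\mathbb EG(Z_O)\le C\lambda\tau$.*

*Proof.* Put $s=4\lceil\lambda\rceil$, $L=(s\log s)/100$ and $M=1+8\mathbb EG(\omega_1)$. Then $\log n/L\le C\lambda$. Call $z$ *rare* if $g(z)\le e^{-L}$. Call any other point *heavy* if $G(z)>M$, and *regular* otherwise. Since $G$ is monotone and subadditive, we treat the three types separately.

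*1) Rare points.* Let $B$ be a set of ordinary times at rare points, where membership of $t$ is determined by $Z^t$. Let $\mathcal G_t$ be generated by the list of pairs $(i,Z_i)$ with $i\in B$, $i\le t$. Define
$$\varrho_t(x)=\frac{P(X_t=x|\mathcal G_{t-1})}{\mu(x)},\qquad B'=\{t\in B:\varrho_t(X_t)>2\}.$$

By (3), $P(t\in B\setminus B',Z_t=z|\mathcal G_{t-1})\le2K\nu(z)/n$. A Poisson process of intensity $4K\nu/n$ on the rare points has mean size at most 1. So it is nonempty, with a uniformly chosen point equal to $z$, with probability at least $2K\nu(z)/n$. Replacing the $n$ steps by such processes, last step first, gives
$$\mathbb EG(Z_{B\setminus B'})\le\mathbb EG(\omega_{4K})\le C\tau.\tag{8}$$

Next, fix a pattern $\beta$ of times and labels, and set $\varrho_t=1$ on null histories. The product $\prod_t\varrho_t(x_t)$ computed from this pattern is a density with respect to $\mu^n$. Since $\sum_\beta(n|\mathcal Y|)^{-|\beta|}\le e$, (2) and Jensen's inequality give
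$$\mathbb E\sum_t\log\varrho_t(X_t)\le\tau+1+\log(n|\mathcal Y|)\,\mathbb E|B|.$$
The inequality $a\log a-a+1\ge\frac16a\mathbf 1\{a>2\}$ shows that $P(\varrho_t(X_t)>2)\le6\mathbb E\log\varrho_t(X_t)$. Using (3) again,
$$\mathbb E|B'|\le Ce^{-L}(\tau+\mathbb E|B|\log n)\le e^{-L/2}(\tau+\mathbb E|B|).$$

Iterate the map $B\mapsto B'$ for $\lceil4\log n/L\rceil$ rounds. By (8), the removed sets contribute at most $C\lambda\tau$. The remainder has mean size at most $1/n+2e^{-L/2}\tau$ and weights at most $C\log n$, so it contributes at most $C\tau$.

*2) Heavy points.* The process $\omega_1$ contains a heavy point with probability at most $1/8$, so the heavy points have $\nu$-mass at most 1. Considering the event that it contains exactly one gives $\sum_{z\text{ heavy}}\nu(z)G(z)\le C\tau$.

The function $a(x)=\sum_yg(z)G(z)\mathbf 1\{z\text{ heavy}\}$ is bounded by $C$. Therefore $\mathbb E_{\mu^n}e^{\sum_ta(X_t)}\le e^{C\tau}$. By (2) and (3), the heavy points contribute at most $K\mathbb E\sum_ta(X_t)\le C\tau$.

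*3) Regular points: containers.* Let $B$ be the set of ordinary times at regular points. Define
$$p(\sigma)=P\{G(\sigma+\omega_1)\le M\},\qquad\Delta(\sigma)=\{z:p(\sigma+z)<p(\sigma)/2\}.$$
By the Poisson identity $\mathbb E[\omega_1(z)U(\omega_1)]=\nu(z)\mathbb EU(\omega_1+z)$, the mean of $\omega_1(\Delta)$ given the event defining $p(\sigma)$ is at most $\nu(\Delta)/2$. Jensen's inequality gives
$$p(\sigma)e^{-\nu(\Delta)/2}\le\mathbb Ee^{-\omega_1(\Delta)}=e^{-(1-1/e)\nu(\Delta)}.$$
Consequently,
$$p(\sigma)\ge2^{-j}\quad\Longrightarrow\quad\nu(\Delta(\sigma))\le6j.\tag{9}$$

Fix $j\ge1$ and put $k=sj$. For a $k$-tuple $\mathbf z$ of regular points and a multiset $F$ of at most $j$ regular points, define
$$\alpha(\mathbf z,F)=P\{p(\omega_1+F)\ge2^{-j},\ \mathbf z\subset\Delta(\omega_1+F)\},\qquad\alpha(\mathbf z)=\alpha(\mathbf z,\emptyset).$$
Call $F$ a *witness* for $\mathbf z$ if $\alpha(\mathbf z,F)\ge e^{-Lj}$. Let $\mathcal E_j$ be the event that there are disjoint sets $J,F_1,\dots,F_{s/4}\subset B$, with $|J|=k$, such that every $Z_{F_i}$ is a witness for $Z_J$. Empty $F_i$ are allowed. We claim that
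$$P(\mathcal E_j)\le2e^{\tau-Lj}.\tag{10}$$

First consider sets $J$ with $\alpha(Z_J)\ge s^{-k/4}$. Fix a set $\Delta$ with $\nu(\Delta)\le6j$. Let $U$ count the times $t\in B$ with $Z_t\in\Delta$, and put
$$\Pi=\prod_t\Big(1+sK\sum_y(g\mathbf 1_\Delta)(X_t,y)\Big).$$
By (3), $\mathbb E[s^U/\Pi]\le1$, and by (2), $\mathbb E\Pi\le e^{\tau+6Kk}$. Cauchy–Schwarz gives $\mathbb Es^{U/2}\le e^{\tau+3Kk}$. Since $\binom Uk\le s^{U/2}(\sqrt s-1)^{-k}$, averaging over $\Delta=\Delta(\omega_1)$ and using (9) yields
$$\mathbb E\sum_{J\subset B,\,|J|=k}\alpha(Z_J)\le e^\tau(C/\sqrt s)^k.$$
So such a set $J$ exists with probability at most $e^\tau(Cs^{-1/4})^k\le e^{\tau-Lj}$.

For the other sets $J$, let $\gamma(\mathbf z)$ be the probability that $n-k$ independent features contain a subset that can be labeled to form a witness for $\mathbf z$. We show that
$$\gamma(\mathbf z)\le e^{4Lj}\alpha(\mathbf z).\tag{11}$$
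Assume $\gamma(\mathbf z)>0$, and label the features independently from $g$. The labeled sample contains a witness with probability $\gamma'\ge e^{-Lj}\gamma(\mathbf z)$. Condition on this event and choose a witness $F$.

Use multi-index notation, with $(F)_V$ a product of falling factorials. Then $\mathbb E(F)_V\le\nu^V/\gamma'$. The law of $\omega_1+F$ has density $\sigma\mapsto\mathbb E[(\sigma)_F/\nu^F]$ with respect to that of $\omega_1$. With $F'$ an independent copy of $F$, the second moment of this density is
$$\mathbb E\sum_V\binom FV\frac{(F')_V}{\nu^V}\le\frac{2^j}{\gamma'}.$$
Cauchy–Schwarz gives $e^{-2Lj}\le2^j\alpha(\mathbf z)/\gamma'$, which proves (11).

Now take a union bound over $J$ and its labels, and apply (2), (F3) and (11). By (9), $\sum_{\mathbf z}\alpha(\mathbf z)\prod_i\nu(z_i)\le(6j)^k\le k!$. So the sets $J$ with $\alpha(Z_J)<s^{-k/4}$ contribute at most
$$\frac{e^{\tau+Lk}}{k!}\sum_{\mathbf z:\,\alpha(\mathbf z)<s^{-k/4}}\big(e^{4Lj}\alpha(\mathbf z)\big)^{s/4}\prod_i\nu(z_i)\le e^{\tau+2Lk}s^{-k(s-4)/16}\le e^{\tau-Lk}.$$
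This proves (10).

*4) Regular points: collecting the weight.* Choose $w$ attaining $G(Z_B)$, and rank the times in $B$ by decreasing weight. Since $\mathbb Ep(\omega_1)=P\{G(\omega_2)\le M\}\ge3/4$, we have $P\{p(\omega_1)\ge1/2\}\ge1/2$.

Start $s$ players with independent copies $\sigma_i$ of $\omega_1$, each conditioned on $p(\sigma_i)\ge1/2$. Play rounds $j=1,2,\dots$ while $4sj\le|B|$. In round $j$, each player in turn looks for an untaken time $t$ of rank at most $4sj$ with $Z_t\notin\Delta(\sigma_i)$. If there is one, the player takes it and adds $Z_t$ to $\sigma_i$. Otherwise the player passes.

At the start of round $j$ we have $p(\sigma_i)\ge2^{-j}$. Since $p(\sigma_i)$ stays positive, each player collects total weight at most $M$.

Say that round $j$ *fails* if at least $s/2$ players pass. In that case some set $J$ of $k=sj$ untaken times, of rank at most $4k$, has $Z_J\subset\Delta(\sigma_i)$ for every passing player. Outside $\mathcal E_j$, at least $s/4$ of these players have collected sets that are not witnesses for $Z_J$.

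Condition on data outside $\mathcal E_j$. Take a union bound over these players and over all assignments of the top $4k$ times to $J$, to a player, or to neither. The starting states are independent, so round $j$ fails with probability at most
$$2^s(s+2)^{4k}(2e^{-Lj})^{s/4}\le e^{-Lj}.$$
With (10), its total failure probability is at most $3e^{\tau-Lj}$. Hence the last failing round $j^*$, taken as 0 if there is none, has $\mathbb Ej^*\le C\tau/L$.

Each round $j>j^*$ collects at least one eighth of the weight in ranks $4sj,\dots,4s(j+1)-1$. Every single weight is at most $\min(M,CL)$. Therefore
$$\mathbb EG(Z_B)\le8sM+4sM+CsL\,\mathbb Ej^*\le C\lambda\tau.\qquad∎$$

The last lemma counts update patterns, as in [16] and [4].

**Lemma 4.** $\displaystyle\mathbb E\sum_{t\notin O}\log\frac{f(Z_t)}{q_t(Y_t)}\le C\lambda\tau-2\,\mathbb EN.$

*Proof.* Let $G(\sigma)=\max_f\sigma(\psi_f)$. Lemma 1 and subadditivity give $\mathbb Ee^{G(\omega_a)}\le e^{C_0\tau(1+a)}$. Put $\kappa=2C_0\tau$ and
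$$W(\sigma)=\int_0^\infty\kappa e^{-\kappa a}\,\mathbb Ee^{G(\sigma+\omega_a)}\,da,\qquad e_\sigma(z)=\frac{W(\sigma+z)}{W(\sigma)}-1\ge0.$$
Then $W(\emptyset)\le e^{C\tau}$ and $W(\sigma)\ge e^{G(\sigma)}$. Moreover,
$$\frac d{da}\mathbb Ee^{G(\sigma+\omega_a)}=\sum_z\nu(z)\,\mathbb E\big[e^{G(\sigma+z+\omega_a)}-e^{G(\sigma+\omega_a)}\big],$$
so integration by parts gives $\nu(e_\sigma)\le\kappa$.

Start with an empty multiset, and let $\sigma_t$ be its value just before time $t$. At an exceptional time put $d_t=\psi_f(Z_t)-\log(1+e_{\sigma_t}(Z_t))$, and add $Z_t$ if $d_t>1$. Each addition raises $\sigma(\psi_f)-\log W(\sigma)$ by $d_t$. This quantity starts above $-C\tau$ and never exceeds 0. So there are at most $C\tau$ additions, and $\sum_{t\notin O}(d_t)_+\le N+C\tau$.

Define
$$b_t(y)=\min\{(ge_{\sigma_t})(X_t,y),1/\lambda\},\qquad\beta_t=\sum_yb_t(y),\qquad a_f(x)=\sum_yg(z)(e^{\psi_f(z)}-1).$$
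Checking the two cases in the minimum gives, at every exceptional time,
$$\log\frac{f(Z_t)}{q_t(Y_t)}\le\log\frac2K+\log\Big(1+\frac{Kb_t(Y_t)}{q_t(Y_t)}\Big)+(d_t)_++\lambda a_f(X_t).\tag{12}$$
We bound the sums of the remaining terms in three steps.

First, $a_f\le1/2$ and $\mathbb E_{\mu^n}\max_f\prod_t(1+a_f(X_t))\le2\mathbb Ee^{G(\omega_2)}$. By (2), $\mathbb E\sum_ta_f(X_t)\le C\tau$.

Second, there are at most $e^{C\tau\log n}$ patterns of added times and labels. For a fixed pattern, $\sigma_t$ is a function of $X^{t-1}$. Under $\mu^n$, the variable $\beta_t$ then lies in $[0,|\mathcal Y|/\lambda]$ and has conditional mean at most $\kappa/n$. With $\eta=\lambda\log\lambda/|\mathcal Y|$, convexity gives $\mathbb E_{\mu^n}e^{\eta\sum_t\beta_t}\le e^{\kappa\lambda^2}$. Summing over patterns and using (2),
$$\mathbb E\sum_t\beta_t\le\frac{C\tau(\log n+\lambda^2)}{\lambda\log\lambda}\le C\lambda\tau.$$

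Third, suppose the additions at exceptional times were decided by independent fair coins. Then
$$\prod_t\frac{1+Kb_t(Y_t)/q_t(Y_t)}{1+K\beta_t}$$
would have mean at most 1. The coins reproduce the actual decisions with probability $2^{-N}$. Jensen's inequality therefore gives, for the actual decisions,
$$\mathbb E\sum_t\log\Big(1+\frac{Kb_t(Y_t)}{q_t(Y_t)}\Big)\le K\,\mathbb E\sum_t\beta_t+\mathbb EN\log2.$$
Summing (12), the coefficient of $\mathbb EN$ is $1+\log(4/K)<-2$. ∎

**Proof of Proposition 1.** By (7), $\mathbb E\|\omega_1-\nu\|\le C$. Lemmas 1 and 2 then give $\mathbb E\max_f(\omega_1-\nu)(h_f-h_f')\le C\tau$. Apply Lemma 1(a) with the positive part, and use $\nu|h_f-h'_f|\le C\tau$. It follows that the functions $w_f=2(h_f-h_f')_++\psi_f$ satisfy the hypotheses of Lemma 3. By (4),
$$\mathbb E\sum_{t\in O}\log u_f(Z_t)\le2\,\mathbb E\sum_{t\in O}h_f'(Z_t)+C\lambda\tau.\tag{13}$$

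Write $g_t(y)=g(X_t,y)$, $v_t(y)=v(X_t,y)$ and $q_t^\circ=q_t\mathbf 1\{q_t\le Kg_t\}$. Put $\mathsf H=\mathbb E\sum_{t,y}(\sqrt{q_t}-\sqrt{g_t})^2$. For $v\in\mathcal V_k$, let $U_v=\sum_{t,y}g_tv_t^2$, and decompose
$$(Z_O-\nu)(v)=\Big[Z_O(v)-\sum_{t,y}q_t^\circ v_t\Big]+\Big[\sum_{t,y}g_tv_t-\nu(v)\Big]+\sum_{t,y}(q_t^\circ-g_t)v_t.$$

Call the two brackets $M_v$ and $D_v$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$, together with (2) and (3), gives
$$\mathbb Ee^{\pm M_v-KU_v}\le1,\qquad\mathbb Ee^{U_v}\le e^{C2^k},\qquad\mathbb Ee^{\pm D_v}\le e^{C2^k}.$$
For the last term, use $(q_t^\circ-g_t)^2/g_t\le4K(\sqrt{q_t}-\sqrt{g_t})^2$ and Cauchy–Schwarz. Since $2^k\ge\tau$, (7) yields $\mathbb E\|Z_O-\nu\|\le C+C\sqrt{\mathsf H/\tau}$. As $\nu(h'_f)\le C\tau$, Lemma 2 gives
$$2\,\mathbb E\sum_{t\in O}h_f'(Z_t)\le C\tau+C\sqrt{\tau\mathsf H}\le C\tau+\mathsf H.\tag{14}$$

Finally, $q\log(g/q)\le g-q-(\sqrt q-\sqrt g)^2$ and $\sum_y(g_t-q_t)=0$. Hence
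$$\mathbb E\sum_{t\in O}\log\frac{g(Z_t)}{q_t(Y_t)}\le2\,\mathbb EN-\mathsf H.\tag{15}$$
Combine (13), (14), (15) and Lemma 4. The terms in $\mathsf H$ and $\mathbb EN$ cancel, leaving $C\lambda\tau$. ∎

**Proof of Corollary 1.** Now every center satisfies $g\ge\delta$. Take $K=\max(100,1/\delta)$, so that all times are ordinary and Lemma 4 is not needed. The functions $w_f$ are bounded by $C_\delta$.

Let $U=\max_f\sum_{t,y}w_f(X_t,y)$. Under $\mu^n$ its mean is at most $(2/\delta)\mathbb E\max_f\omega_2(w_f)\le C_\delta\tau$, and it is self-bounding after rescaling. By (F2) and (2), $\mathbb EU\le C_\delta\tau$. This replaces Lemma 3, so Proposition 1 holds with $C_\delta\tau$ on the right. The proof of Theorem 3 then applies unchanged. ∎
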